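# Minimum norm interpolation by perceptra costs one logarithm: Sharp dimension-free rates for weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast shallow ReLU networks with weight decay learn a Barron function from $n$ noiseless samples, uniformly in the dimension. Up to a factor $(\log\log n)^2$, the best possible bound on the mean squared error is $\log n/n$ for bounded data and $\log^2 n/n$ for sub-Gaussian data. The lower bound comes from one example which works for all widths $m\ge2$ and all penalties at once. We construct another estimator which saves one logarithm, so minimum norm interpolation is not statistically optimal. In $L^p$ with $p>2$, all of these rates are determined up to constants.

## 1 Introduction

A wide neural network can fit a given sample in many ways, and weight decay selects a fit of small norm. Since generalization bounds grow with the norm, it is natural to expect that the smallest interpolant generalizes best.

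Park, Pelakh and Wojtowytsch [1] analyze this selection for shallow ReLU networks with unpenalized biases. For a Barron target, $n$ sub-Gaussian samples, width $m$ and penalty $\lambda$, their Theorem 2.1 bounds the mean squared error by a multiple of
$$\frac1m+\frac{\log n}{\sqrt n}+\lambda .$$
The dimension does not enter. They attribute the logarithm to the unboundedness of data and loss. In their Section 4, they also suggest, arguing from the upper bound, that minimum norm interpolants generalize optimally. We ask how far the bound can be improved and whether the suggestion is correct.

Our contribution has three parts.

1. We prove a sampling inequality for Barron functions with a single power of $\log n$, and deduce a new error bound for weight decay (Section 2).
2. We construct an example which shows that the power of $\log n$ in this error bound is optimal, even if an oracle chooses $m$, $\lambda$ and the minimizer (Section 3).
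3. We show that the best estimator is better by one power of $\log n$ (Section 4).

At a fixed confidence level, the worst-case mean squared errors compare as follows.

| | bounded data | sub-Gaussian data |
|---|---|---|
| Upper bound in [1] | $\log n/\sqrt n$ | $\log n/\sqrt n$ |
| Upper bound from [4] | $\log^3n/n$ | $\log^4n/n$ |
| Optimally tuned weight decay (this work) | $(\log n)^{1+o(1)}/n$ | $(\log n)^{2+o(1)}/n$ |
| Best estimator (this work) | $(\log n)^{o(1)}/n$ | $(\log n)^{1+o(1)}/n$ |

### 1.1 Previous work

**Rates in Barron space.** Dimension-free bounds of order $n^{-1/2}$ follow from Rademacher complexity [1, 2, 3]. The general fast-rate theorem of Srebro, Sridharan and Tewari [4], combined with [1, Lemma D.2] and truncation, gives the second row of the table. Rates in a fixed dimension are studied in [5, 6] for noisy regression, and in [7, 8] for sampling numbers and Gelfand widths. Their constants depend on the dimension.

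**Sampling inequalities.** One logarithm suffices for linear functions by Rudelson's lemma [9]. Its extension by Guédon and Rudelson [10] requires uniform convexity, which the Barron ball lacks. Bounds through the fat-shattering dimension [11, 12] treat each accuracy separately. For Barron functions and squared loss, this loses a further logarithm, because all dyadic accuracies contribute comparably.

**Suboptimal learners.** Coupon collector arguments give logarithmic losses for proper learners [13] and for AdaBoost [14], and we use the same probabilistic idea. In our setting, the features and the selection rule are prescribed, so the difficulty is to force every minimizer to err. For linear functions and bounded data, ridge regression attains the rate $1/n$ in expectation [15].

**Techniques.** We borrow Gaussian perturbation of weights [16], PAC-Bayesian chaining [17], chaining along an interpolation path [18], and the passage from martingale inequalities to online algorithms [19, 20]. We also use covers built from mistake bounds [21] and a decomposition into level sets similar to [22]. The new ingredient is a decomposition of a ReLU neuron in which all scales share one norm budget.

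### 1.2 Preliminaries

**Conventions.** We write $\sigma(z)=z_+=\max\{z,0\}$ and denote the Euclidean norm by $\|\cdot\|$. Let $\mathcal P_0$ be the class of probability measures on the closed unit ball of $\mathbb R^d$, and let $\mathcal P_1$ be the class of probability measures on $\mathbb R^d$ with $\mathbb E\,e^{\|x\|^2}\le3$. In both classes $d$ is arbitrary. A measure which is sub-Gaussian in the sense of [1] belongs to $\mathcal P_1$ after rescaling.

We fix $s\in\{0,1\}$ and $p\in[2,\infty)$. For $n\ge16$, set
$$R_n=(\log n)^{s/2},\qquad A_n=\begin{cases}(\log\log n)^2&p=2,\\ 1&p>2.\end{cases}$$
The constants $c,C>0$ depend only on $p$.

The points $x_1,\dots,x_n$ are iid with law $\mu$, their empirical measure is $\mu_n$, and the labels are $y_i=f^*(x_i)$. For a network $f_\theta(x)=b_0+\sum_{i=1}^ma_i\sigma(w_i\cdot x+b_i)$, let
$$\widehat{\mathcal R}_{n,m,\lambda}(\theta)=\frac12\|f_\theta-f^*\|_{L^2(\mu_n)}^2+\lambda R_{WD}(\theta),\qquad R_{WD}(\theta)=\frac12\sum_{i=1}^m\big(a_i^2+\|w_i\|^2\big).$$
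If $\theta$ is a global minimizer, we call $f_\theta$ an *$(m,\lambda)$-minimizer*.

**Concepts.** An *atom* is a function $\pm(\sigma(w\cdot x+b)-\sigma(b))$ with $\|w\|\le1$. On the ball of radius $R$, only biases $|b|\le R$ are needed. The semi-norm of the homogeneous Barron space $\mathcal B$ is characterized by [1, Lemma C.2]: $[f]_{\mathcal B}\le1$ if and only if $f-f(0)$ is a locally uniform limit of convex combinations of atoms.

In particular, $f$ is $[f]_{\mathcal B}$-Lipschitz and $[f_\theta]_{\mathcal B}\le R_{WD}(\theta)$. A constant plus a convex combination of $m$ atoms is a network of width $m$ with $R_{WD}\le1$. A *minimum norm interpolant* minimizes $[f]_{\mathcal B}$ subject to $f(x_i)=y_i$ for all $i$.

## 2 General upper bound

**Theorem 2.1.** *Let $\mu\in\mathcal P_s$ and $[f^*]_{\mathcal B}\le1$. With probability at least $1-n^{-2}$, the following holds. If $0<\lambda\le1$ and $m\ge\min\{1/\lambda,\,n+1\}$, then every $(m,\lambda)$-minimizer $f$ satisfies*
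$$\|f-f^*\|_{L^p(\mu)}^p\le C\Big(R_n^{p-2}\lambda+A_nR_n^p\,\frac{\log n}{n}\Big).\tag{1}$$
*Every minimum norm interpolant satisfies (1) with $\lambda=0$.*

**Remark 2.2.** The theorem sharpens the estimates of [1] in three respects.

1. For $p=2$, the sampling term $\log n/\sqrt n$ becomes $(\log n\log\log n)^2/n$.
2. For $p>2$, the bound on $\|f-f^*\|_{L^p}^p$ in [1, Corollary E.2] is at best of order $n^{-1/4}$. For $\lambda\le1/n$ it becomes $(\log n)^{1+p/2}/n$, which is optimal by Theorem 3.1.
3. The penalty may be arbitrarily small compared to the sampling term.

For $p=2$, the term $\lambda$ in (1) is necessary. Take $d=1$, $f^*=\sigma$ and $\mu=(1-q)\delta_0+q\delta_1$ with $q=\lambda/20$. With probability at least $0.95$, we have $\hat q:=\mu_n(\{1\})<\lambda$. A network with $f(1)-f(0)=D$ has objective at least $\frac12\hat q(1-\hat q)(1-D)^2+\lambda|D|$. Unless $D=0$, this exceeds the objective of the best constant. Every minimizer therefore has squared error at least $q(1-q)$.

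Theorem 2.1 follows from an inequality which holds for all Barron functions.

**Theorem 2.3.** *Let $\mu\in\mathcal P_0$. With probability at least $1-n^{-3}$,*
$$\|f\|_{L^p(\mu)}^p\le C\|f\|_{L^p(\mu_n)}^p+C\,[f]_{\mathcal B}^p\,\frac{A_n\log n}{n}\qquad\text{for all }f\in\mathcal B .$$

The proofs are given in Appendix C. Their main input is an online learner which predicts the values of a Barron function on a known set of $N$ points with cumulative loss $O(A_N)$ (Appendices A and B). We repeatedly show this learner the point where its error is largest. This yields a description of $f$ at all accuracies at once, and each step of the description takes $O(\log N)$ bits.

## 3 A hard example for minimum norm interpolants

**Theorem 3.1.** *For every sufficiently large $n$, there exist $\mu\in\mathcal P_s$ and a network $f^*$ with two neurons and $[f^*]_{\mathcal B}\le1$ such that the following holds with probability at least $0.9$. For all $m\ge2$ and all $\lambda>0$, every $(m,\lambda)$-minimizer $f$ satisfies*
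$$\|f-f^*\|_{L^p(\mu)}^p\ge c\,R_n^p\,\frac{\log n}{n}.\tag{2}$$
*The same is true of every minimum norm interpolant.*

We describe the example here and give the proof in Appendix D. Let $k$ be the largest power of two with $k\le n^{1/(10p)}$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. The rows of a Hadamard matrix give an orthonormal basis $z_1,\dots,z_k$ of $\operatorname{span}\{e_1,\dots,e_k\}$ with
$$|z_j\cdot e_i|=k^{-1/2}\quad(1\le i\le k),\qquad z_j\cdot e_1=k^{-1/2}.$$
In particular, $\sum_jz_j=\sqrt k\,e_1$. With $\rho=R_n/2$, the data are as follows.

| points | mass of each point | label |
|---|---|---|
| $\pm e_1,\dots,\pm e_k$ | $1/(4k)$ | $1/(2\sqrt k)$ |
| $t_j=\rho(z_j+e_0)$, $1\le j\le k$ | $q=\log(k/100)/n$ | $0$ |
| $0$ | $1/2-kq$ | $0$ |

These labels are the values of
$$f^*(x)=\tfrac12\sigma\big((z_1-e_0)\cdot x\big)+\tfrac12\sigma(-z_1\cdot x).$$
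This function has $[f^*]_{\mathcal B}\le2$. That is sufficient, since halving $f^*$ and $\lambda$ halves all minimizers.

Each function $\frac12|z_j\cdot x|$ fits the points $0,\pm e_1,\dots,\pm e_k$ with the least possible norm. It also fits every rare point except $t_j$, where it equals $\rho/2$. We will show that any equally economical fit has values of total size at least $c\rho$ on the rare points. The mass $q$ is chosen so that a bounded, positive number of rare points is missing from the sample. The minimizer puts its large values there.

## 4 Relating interpolation and optimal generalization

An *estimator* is a measurable rule which assigns a function $\hat f$ to a labeled sample.

**Theorem 4.1.** *There exists an estimator such that*
$$\mathbb E\,\|\hat f-f^*\|_{L^p(\mu)}^p\le C\,\frac{A_nR_n^p}{n}\qquad\text{whenever }\mu\in\mathcal P_s\text{ and }[f^*]_{\mathcal B}\le1 .$$
*For every estimator, the left hand side is at least $cR_n^p/n$ for some such $\mu$ and $f^*$.*

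The proof is given in Appendix C. Consider the example of Section 3. By Markov's inequality, with probability at least $0.8$, the loss of this estimator is smaller than that of every minimizer in Theorem 3.1 by a factor $c\log n/A_n$. This factor tends to infinity. Conversely, Theorem 2.1 shows that in the worst case, tuned weight decay is within a factor $CA_n\log n$ of the best estimator.

The estimator uses the bound $[f^*]_{\mathcal B}\le1$. Its output need not be a network, and we do not claim that it can be computed efficiently.

## 5 Conclusion

We summarize what has been proved and what remains open.

1. For weight decay and sub-Gaussian data, the dimension-free rate is $(\log n)^{2+o(1)}/n$. Unbounded data account for one logarithm, which every estimator must pay.
2. The other logarithm comes from norm minimization and can be avoided.
3. For $p>2$, the upper and lower rates agree up to constants. For $p=2$, a factor $(\log\log n)^2$ remains, and we do not know whether it can be removed. At least one factor $\log\log n$ is unavoidable in the online problem on which our proof rests (Example B.2).

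## Appendix A: Sequential complexity of ReLU neurons on a finite set

In Appendices A and B, $X=(x_1,\dots,x_N)$ is a fixed tuple in the unit ball of a Euclidean space, with $N\ge16$. We set
$$\|v\|_X=\max_i|v\cdot x_i|,\qquad K=\operatorname{conv}\big\{\pm(\sigma(w\cdot x_i))_{i\le N}:\|w\|\le1\big\}\subseteq[-1,1]^N .$$
For an integer $J\ge1$ and a sufficiently large absolute constant $C_0$, let
$$V_J=C_0\log(2J),\qquad H_J=C_0\big(\log(2J)+\min\{J,\log\log N\}\big),\qquad \eta_J=C_02^{-J}\sqrt{\log(2J)} .$$
Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A *strategy* is a finite sequence of pairs $(r_t,i_t)\in\mathbb R\times\{1,\dots,N\}$ in which $(r_t,i_t)$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$.

**Theorem A.1.** *Every strategy satisfies*
$$\mathbb E\,\sup_{f\in K}\sum_t\big(\varepsilon_tr_tf(i_t)-V_Jr_t^2-\eta_J|r_t|\big)\le H_J .$$

We prepare the proof with two lemmas. Fix $w$ with $\|w\|\le1$. For $j\in\mathbb Z$, let $\tau_j=2^{-j}$ and let $w_j$ be the point of least Euclidean norm in $\{v:\|v-w\|_X\le\tau_j\}$. Then $w_j=0$ for $j\le0$, and $\|w_j\|\le1$ for all $j$. The sets are convex and nested, so $w_l\cdot(w_j-w_l)\ge0$ for $l\le j$. Hence
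$$\|w_j-w_l\|^2\le\|w_j\|^2-\|w_l\|^2\qquad(l\le j).\tag{3}$$

**Lemma A.2.** *There exist probability measures $P_1,P_2,\dots$, depending on $X$ but not on $w$, such that*
$$\sum_{j=1}^J\tau_j^2\,\mathrm{KL}\big(\mathcal N(w_j,\tau_j^2I)\,\|\,P_j\big)\le C\min\{J,\log\log N\}.$$

*Proof.* **Step 1. Coefficients.** Let $\Delta_l=\|w_{l+1}\|^2-\|w_l\|^2$, so that $\Delta_l\ge0$ and $\sum_l\Delta_l\le1$. The Karush–Kuhn–Tucker conditions give $w_l=\sum_i\alpha_ix_i$ with $\alpha_i(w-w_l)\cdot x_i=\tau_l|\alpha_i|$. Writing $a=\sum_i|\alpha_i|$, we find
$$\Delta_l\ge2w_l\cdot(w_{l+1}-w_l)=2\sum_i\alpha_i\big[(w-w_l)-(w-w_{l+1})\big]\cdot x_i\ge\tau_la .$$

**Step 2. Sparse approximation.** Let $\nu_l=\lfloor a/\tau_l\rfloor\le\Delta_l/\tau_l^2$. We claim that there is a vector $v_l=\tau_l(\zeta_1+\dots+\zeta_{\nu_l})$ with $\zeta_t\in\{\pm x_i\}$ and $\|v_l-w_l\|^2\le2\Delta_l$.

This is clear if $a=0$. Otherwise, draw the $\zeta_t$ independently, taking the value $\operatorname{sign}(\alpha_i)x_i$ with probability $|\alpha_i|/a$. Since $0\le a-\nu_l\tau_l\le\min\{a,\tau_l\}$,
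$$\mathbb E\|v_l-w_l\|^2\le\nu_l\tau_l^2+(a-\nu_l\tau_l)^2\le2a\tau_l\le2\Delta_l .$$

**Step 3. The measures.** Let $\kappa=\lceil\log_4\log(4N)\rceil$. Define $P_j$ as the law of
$$\tau_{j-\kappa}(\zeta_1+\dots+\zeta_\nu)+\tau_jg,$$
where $\mathbb P(\nu=l)=2^{-l-1}$ for $l\ge0$, the $\zeta_t$ are uniform among the $2N$ signed points, $g$ is standard Gaussian, and all variables are independent. Then $P_j\ge\frac12(4N)^{-\nu_{j-\kappa}}\mathcal N(v_{j-\kappa},\tau_j^2I)$. Therefore
$$\begin{aligned}\tau_j^2\,\mathrm{KL}\big(\mathcal N(w_j,\tau_j^2I)\,\|\,P_j\big)&\le\tfrac12\|w_j-v_{j-\kappa}\|^2+\tau_j^2\nu_{j-\kappa}\log(4N)+\tau_j^2\\&\le\|w_j-w_{j-\kappa}\|^2+3\Delta_{j-\kappa}+\tau_j^2 .\end{aligned}$$
By (3), the sum over $1\le j\le J$ is at most $\min\{J,\kappa\}+4$. $\square$

Next, we decompose the neuron. Let $Y_j,Y_j'\sim\mathcal N(w_j,\tau_j^2I)$, $1\le j\le J$, be independent. Set $\beta=3+9\sqrt{\log(2J)}$ and define the gates
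$$\chi_0=0,\qquad\chi_j(x)=\mathbf 1\{Y_j\cdot x>\beta\tau_j\}.$$
If $2^a$ is the largest power of two dividing $j$, we write $j^-=j-2^a$ and $j^+=\min\{j+2^a,J\}$. This is the dyadic grouping of the Rademacher–Menshov theorem. Define
$$D_j(x)=\big(\chi_j(x)-\chi_{j-1}(x)\big)\,Y_j'\cdot x,\qquad G_j(x)=\chi_j(x)-\chi_{j^-}(x),\qquad u_j=w_{j^+}-w_j .$$

**Lemma A.3.** *We have $\|u_j\|_X\le2\tau_j$ and $\sum_j\|u_j\|^2\le\log_2(2J)$. For every point $x$ of $X$,*
$$\Big|\sigma(w\cdot x)-\sum_{j=1}^J\mathbb E\big[D_j(x)+G_j(x)\,u_j\cdot x\big]\Big|\le(\beta+3)\tau_J,\tag{4}$$
$$\sum_{j=1}^J\mathbb E\big[\tau_j^{-2}D_j(x)^2+G_j(x)^2\big]\le C\log(2J).\tag{5}$$

*Proof.* **Step 1. The vectors $u_j$.** The first bound is the triangle inequality. The exponent $a$ takes at most $\log_2(2J)$ values. For each value, the intervals $(j,j^+]$ are disjoint, and so are the intervals $(j^-,j]$. The second bound now follows from (3).

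**Step 2. Proof of (4).** Write $z=w\cdot x$ and $z_j=w_j\cdot x$. Summation by parts gives
$$z_J\chi_J=\sum_{j=1}^J(\chi_j-\chi_{j-1})z_j+\sum_{l=1}^{J-1}\chi_l(z_{l+1}-z_l).$$
For $l<J$, the indices $j$ with $j\le l<j^+$ are exactly the positive terms of $l,l^-,l^{--},\dots$. The corresponding $G_j$ therefore add up to $\chi_l$, and the second sum equals $\sum_jG_j\,u_j\cdot x$. The first sum has expectation $\sum_j\mathbb ED_j$, because $Y_j'$ is independent of the gates.

By considering $z>0$ and $z\le0$ separately, we see that $|\sigma(z)-z\chi_J|\le\beta\tau_J+|Y_J\cdot x-z|$. Since $|z-z_J|\le\tau_J$ and $\mathbb E|Y_J\cdot x-z|\le2\tau_J$, this proves (4).

**Step 3. Proof of (5).** Let $M=\max_j|Y_j\cdot x-z|/\tau_j$, and let $B$ be the number of indices with $\chi_j\ne\chi_{j-1}$. We have $M\le1+\max_j|g_j|$ for centered Gaussians $g_j$ of variance at most one. Hence
$$\mathbb P(M>\beta/3)\le J^{-2},\qquad\mathbb EM^4\le C\log^2(2J).$$
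Suppose that $M\le\beta/3$ and $\chi_j=1$ for some $j<J$. Then $z>\frac23\beta\tau_j=\frac43\beta\tau_{j+1}$, so $\chi_{j+1}=1$. Thus $B\le1$ whenever $M\le\beta/3$, and consequently $\mathbb EB^2\le2$.

Step 1 gives $\sum_jG_j^2\le B\log_2(2J)$. Moreover, $\chi_j\ne\chi_{j-1}$ implies $|z|\le(\beta+M)\tau_{j-1}$. For $j\ge2$ this holds because one gate is open and the other is closed. For $j=1$ it holds because $|z|\le1$. Integrating first over the $Y_j'$ and then using Cauchy–Schwarz, we obtain
$$\sum_j\tau_j^{-2}\,\mathbb ED_j^2\le C\,\mathbb E\big[B(\beta+M)^2\big]\le C\log(2J).\qquad\square$$

*Proof of Theorem A.1.* Write $\mathbf x_t=x_{i_t}$.

**Step 1. Quantities independent of $w$.** Fix $j$. We treat $\omega=(\varsigma,Y_1,Y_1',\dots,Y_j,Y_j')$, with $\varsigma\in\{\pm1\}$, as a free parameter. Let $\Pi_j$ be the product of the uniform law for $\varsigma$ with $P_1^{\otimes2}\otimes\dots\otimes P_j^{\otimes2}$. The functions $D_j$ and $G_j$ are determined by $\omega$.

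For each $\omega$, set $v_1=0$ and let $v_{t+1}$ be the Euclidean projection of $v_t+\varepsilon_tr_t\varsigma G_j(\mathbf x_t)\mathbf x_t$ onto $\{v:\|v\|_X\le2\tau_j\}$. For every $u$ in this set, the projection does not increase the distance to $u$. Expanding the squared distances and summing gives
$$\sum_t\varepsilon_tr_t\varsigma G_j(\mathbf x_t)\,(u-v_t)\cdot\mathbf x_t\le\frac12\|u\|^2+\frac12\sum_tr_t^2G_j(\mathbf x_t)^2.\tag{6}$$
Define
$$\phi_{j,t}=\varsigma\big(D_j(\mathbf x_t)+G_j(\mathbf x_t)\,v_t\cdot\mathbf x_t\big),\qquad Z_j=\int\exp\Big(\sum_t\Big[\frac{\varepsilon_tr_t\phi_{j,t}}{\tau_j^2}-\frac{r_t^2\phi_{j,t}^2}{2\tau_j^4}\Big]\Big)\,d\Pi_j(\omega).$$
For fixed $\omega$, the number $r_t\phi_{j,t}$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Since $\cosh y\le e^{y^2/2}$, we have $\mathbb E_\varepsilon Z_j\le1$, and hence $\mathbb E_\varepsilon\log Z_j\le0$.

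**Step 2. Comparison with a neuron.** It suffices to take the supremum over $f(i)=\varsigma\sigma(w\cdot x_i)$. Fix the signs $\varepsilon_t$ and such a pair $(\varsigma,w)$. Let $Q_j$ be the law of $\omega$ with this $\varsigma$ and the Gaussians of Lemma A.3. The Gibbs variational inequality states that
$$\mathbb E_{Q_j}\sum_t\varepsilon_tr_t\phi_{j,t}\le\tau_j^2\big(\log Z_j+\mathrm{KL}(Q_j\|\Pi_j)\big)+\sum_tr_t^2\,\frac{\mathbb E_{Q_j}\phi_{j,t}^2}{2\tau_j^2}.$$
Here $\phi_{j,t}^2/(2\tau_j^2)\le\tau_j^{-2}D_j(\mathbf x_t)^2+4G_j(\mathbf x_t)^2$. Add the $Q_j$-expectation of (6) with $u=u_j$, and sum over $j$. By Lemma A.3,
$$\sum_t\big(\varepsilon_tr_tf(i_t)-V_Jr_t^2-\eta_J|r_t|\big)\le\frac12\log_2(2J)+\sum_j\tau_j^2\mathrm{KL}(Q_j\|\Pi_j)+\sum_j\tau_j^2\log Z_j .$$

**Step 3. Conclusion.** We have $\mathrm{KL}(Q_j\|\Pi_j)=\log2+2\sum_{l\le j}\mathrm{KL}(\mathcal N(w_l,\tau_l^2I)\|P_l)$ and $\sum_{j\ge l}\tau_j^2=\frac43\tau_l^2$. By Lemma A.2, the first two terms on the right add up to at most $H_J$. The last term does not depend on $(\varsigma,w)$ and has non-positive expectation. $\square$

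## Appendix B: Online prediction

A *history* of length $t$ is a sequence $(i_1,y_1),\dots,(i_t,y_t)$ of indices and real labels. A *prediction rule* assigns a vector $h_t\in[-1,1]^N$ to each history of length $t\ge0$.

**Proposition B.1.** *There exists a prediction rule with the following property. If $f\in K$, $T\le N$ and $|y_t-f(i_t)|\le1/N$ for all $t\le T$, then*
$$\sum_{t=1}^T|h_{t-1}(i_t)-f(i_t)|^p\le CA_N .$$
*The rule is Borel measurable in $X$ and the history, and it commutes with permutations of the indices.*

*Proof.* **Step 1. A potential.** Fix $J\le J_*:=\lfloor\log_2N\rfloor$ and omit the subscripts of $V,H,\eta$. Note that $\eta\ge1/N$. For $\xi\in\mathbb R^N$, let $|\xi|_K=\max_{f\in K}\xi\cdot f$. Denote the coordinate vectors of $\mathbb R^N$ by $\delta_i$. Following [19, 20], define
$$U(\xi)=\sup_{\text{strategies}}\mathbb E\Big[\Big|\xi+\sum_t\varepsilon_tr_t\delta_{i_t}\Big|_K-\sum_t\big(Vr_t^2+\eta|r_t|\big)\Big].$$
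The function $U$ is convex and $1$-Lipschitz in each coordinate. By Theorem A.1, $|\xi|_K\le U(\xi)\le|\xi|_K+H$.

A strategy may begin with $(r,i)$ and continue arbitrarily for each value of $\varepsilon_1$. Hence
$$\tfrac12U(\xi+r\delta_i)+\tfrac12U(\xi-r\delta_i)\le U(\xi)+Vr^2+\eta|r|.$$
Let $h_\xi(i)$ be the right partial derivative of $U$ in the $i$-th coordinate. Convexity gives $U(\xi-r\delta_i)\ge U(\xi)-rh_\xi(i)$ for all real $r$. Therefore
$$U(\xi+r\delta_i)\le U(\xi)+rh_\xi(i)+2Vr^2+2\eta|r|.\tag{7}$$

**Step 2. The rule at accuracy $\eta$.** Start at $\xi_0=0$, predict $h_t=h_{\xi_t}$, and update by
$$\xi_t=\xi_{t-1}+r_t\delta_{i_t},\qquad r_t=\frac{\operatorname{sign}(d_t)\,(|d_t|-3\eta)_+}{4V},\qquad d_t=y_t-h_{t-1}(i_t).$$
We have $\sum_tr_tf(i_t)\le U(\xi_T)$ and $U(0)\le H$. Summing (7) gives
$$H\ge\sum_t\big(|r_t|(|d_t|-3\eta)-2Vr_t^2\big)=\frac1{8V}\sum_t(|d_t|-3\eta)_+^2 .$$
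Consequently,
$$\sum_t\big(|h_{t-1}(i_t)-f(i_t)|-4\eta_J\big)_+^2\le8V_JH_J .\tag{8}$$
For $p=2$, take $J=J_*$. Then $V_JH_J\le C(\log\log N)^2$ and $N\eta_J^2\le C$, which proves the bound.

**Step 3. The case $p>2$.** Run the rules for $J=1,\dots,J_*$ in parallel. At a given index, let $I_J$ be the closed interval of radius $5\eta_J$ around the prediction of rule $J$. Predict the midpoint of the last non-empty set among
$$[-1,1]\cap I_1\cap\dots\cap I_J,\qquad0\le J\le J_* .$$
If $J$ is the first index with $f(i_t)\notin I_J$, the error is at most $C\eta_J$. By (8), this happens in at most $8V_JH_J/\eta_J^2\le CJ4^J$ rounds. If there is no such index, the error is at most $10\eta_{J_*}$. The total loss is therefore at most
$$C\sum_{J\ge1}J4^J\eta_J^p+CN\eta_{J_*}^p\le C .$$

Finally, $U$ is a supremum of continuous functions of $(X,\xi)$, so $U$ and its right partial derivatives are Borel. No step depends on the ordering of $X$. $\square$

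**Example B.2.** For $p=2$, no rule can guarantee a loss $o(\log\log N)$. Let $k=2^L$, and let $X\subset\mathbb R^k$ consist of all normalized sign vectors supported on dyadic blocks of coordinates. Then $k\le N\le2k2^k$. Consider the targets $\frac12|w\cdot x|$ with $w\in\{\pm k^{-1/2}\}^k$.

An adversary treats the blocks in order of increasing size. On each half of a block of size $2^l$, the direction of $w$ is already known up to sign. Call these unit directions $u$ and $v$. At the point $(u+v)/\sqrt2$, both labels $0$ and $\frac12\sqrt{2^l/k}$ are consistent with the past, so the adversary can force a squared error of at least $2^l/(16k)$. The label then determines $w$ on the block up to sign. Each level $l=1,\dots,L$ contributes at least $1/16$.

## Appendix C: Proofs of the upper bounds

Let $\mathcal G=\{f\in\mathcal B:[f]_{\mathcal B}\le\frac16,\ |f(0)|\le\frac16\}$. For $\|x\|\le1$, set $\bar x=(x,1)/\sqrt2$. If $\|w\|\le1$ and $|b|\le1$, then $\sigma(w\cdot x+b)=2\sigma(\bar w\cdot\bar x)$, where $\bar w=(w,b)/\sqrt2$ has norm at most one. The constant $1$ is the case $w=0$, $b=1$.

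It follows that the values of any $f\in\mathcal G$ at $N$ points of the unit ball form a vector in the set $K$ of the lifted points. Proposition B.1 therefore applies to $\mathcal G$.

*Proof of Theorem 2.3.* If $|f(0)|\ge2[f]_{\mathcal B}$, then $\max|f|\le3\min|f|$ on the unit ball, and the claim is immediate. Otherwise $f/(12[f]_{\mathcal B})\in\mathcal G$. It suffices to treat $f\in\mathcal G$.

**Step 1. Describing level sets.** Fix $N=2n$ points in the unit ball. Let $\mathcal I_t$ be the family of sets $\{i:|h_t(i)|>a\}$, where $a\ge0$ and $h_t$ comes from a history of length $t$ with labels in $[-1,1]\cap N^{-1}\mathbb Z$. Then
$$|\mathcal I_t|\le(N+1)\big(N(2N+1)\big)^t\le N^{3(t+1)}.$$
Given $f\in\mathcal G$, we build a history of length $N$. Choose $i_t$ to maximize $|h_{t-1}(i)-f(x_i)|$, call the maximum $E_t$, and let $y_t$ be a multiple of $1/N$ closest to $f(x_{i_t})$. Set $T(\gamma)=\#\{t\le N:E_t>\gamma\}$. By Proposition B.1,
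$$\int_0^\infty p\gamma^{p-1}T(\gamma)\,d\gamma=\sum_tE_t^p\le CA_N .\tag{9}$$
If $T(\gamma)<N$, then $E_{t+1}\le\gamma$ for some $t\le T(\gamma)$. The set $I=\{i:|h_t(i)|>2\gamma\}$ lies in $\mathcal I_t$ and satisfies
$$\{i:|f(x_i)|>3\gamma\}\subseteq I\subseteq\{i:|f(x_i)|>\gamma\}.$$

**Step 2. Splitting the points.** Independently for each $i\le n$, assign a uniformly chosen one of the indices $i,n+i$ to $S$ and the other to $S'$. For a fixed set $I$, the difference $D=|I\cap S'|-|I\cap S|$ is a sum of at most $|I|$ independent signs. Hence $\mathbb Ee^D\le e^{|I|/2}$, and
$$\mathbb P\big(|I\cap S'|>3|I\cap S|+u\big)=\mathbb P\big(2D>|I|+u\big)\le e^{-u/2}.$$
Take $u=16(t+1)\log N$ for $I\in\mathcal I_t$ and apply a union bound. With probability at least $1-2N^{-5}$, all $f\in\mathcal G$ and $\gamma>0$ satisfy
$$\#\{i\in S':|f(x_i)|>3\gamma\}\le3\,\#\{i\in S:|f(x_i)|>\gamma\}+16\big(T(\gamma)+1\big)\log N .$$
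This is trivially true when $T(\gamma)=N$. Integrating against $p\gamma^{p-1}$ over $(0,1)$ and using (9) gives
$$\sum_{i\in S'}|f(x_i)|^p\le C_1\sum_{i\in S}|f(x_i)|^p+C_1A_n\log n\qquad\text{for all }f\in\mathcal G,\tag{10}$$
where $C_1\ge4$ depends only on $p$.

**Step 3. Symmetrization.** By exchangeability, (10) holds with probability at least $1-2N^{-5}$ for two independent samples of size $n$. Suppose that the first sample admits some $f\in\mathcal G$ with
$$n\|f\|_{L^p(\mu)}^p>2C_1n\|f\|_{L^p(\mu_n)}^p+2C_1A_n\log n .$$
The left hand side exceeds $8$, and $|f|\le1$. By Chebyshev's inequality, the sum of $|f|^p$ over the second sample is at least half its mean with probability at least $1/2$. In that case (10) fails. Such an $f$ therefore exists with probability at most $4N^{-5}\le n^{-3}$. $\square$

*Proof of Theorem 2.1.* **Step 1. The event.** Let $R=2R_n$, so that $\mu(\|x\|>R)\le3n^{-4}$. With probability at least $1-3n^{-3}$, the sample lies in the closed ball $B_R$. Conditionally on this, it is iid with law $\mu(\cdot\,|B_R)$, and Theorem 2.3 applies after rescaling. Moreover, $\mathbb P(\sum_i\|x_i\|^2>3n)\le(3e^{-3})^n$.

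Thus, with probability at least $1-n^{-2}$, the sample lies in $B_R$, we have $\frac1n\sum_i\|x_i\|^2\le3$, and
$$\int_{B_R}|g|^p\,d\mu\le C\|g\|_{L^p(\mu_n)}^p+CR^p[g]_{\mathcal B}^p\frac{A_n\log n}n\qquad\text{for all }g\in\mathcal B.\tag{11}$$

**Step 2. A competitor.** On the sample, $f^*-f^*(0)$ lies in the convex hull of the atoms. These form a compact subset of $\mathbb R^n$, and each has squared $L^2(\mu_n)$-norm at most $3$. Drawing $m$ atoms at random gives an average with squared error at most $3/m$. If $m\ge n+1$, Carathéodory's theorem gives an exact representation.

Under either assumption on $m$, it follows that $\min\widehat{\mathcal R}_{n,m,\lambda}\le\frac52\lambda$. Hence $g=f-f^*$ satisfies
$$\|g\|_{L^2(\mu_n)}^2\le5\lambda,\qquad[g]_{\mathcal B}\le4 .$$
For a minimum norm interpolant, these bounds hold with $\lambda=0$.

**Step 3. Conclusion.** Some sample point has $|g(x_i)|\le\sqrt5$, so $|g(x)|\le C(R+\|x\|)$ for all $x$. This gives $\|g\|_{L^p(\mu_n)}^p\le CR^{p-2}\lambda$. By Cauchy–Schwarz, it also gives $\int_{\|x\|>R}|g|^p\,d\mu\le Cn^{-2}$. Together with (11), these estimates prove (1). $\square$

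*Proof of Theorem 4.1.* **Step 1. The estimator.** To predict at $x$, set $x_{n+1}=x$ and $\varrho=\max\{1,\|x_1\|,\dots,\|x_{n+1}\|\}$. The function
$$g(u)=\frac{f^*(\varrho u)-y_1}{6\varrho}$$
belongs to $\mathcal G$, and its values at $x_1/\varrho,\dots,x_n/\varrho$ are known. Apply Proposition B.1 to the lifts of the $n+1$ points $x_i/\varrho$. Let $h^{(t)}$ be the prediction after the indices $2,\dots,t$ have been presented with their exact $g$-values. For $t=1$ the history is empty. Define
$$\hat f(x)=y_1+\frac{6\varrho}n\sum_{t=1}^nh^{(t)}(n+1).$$

**Step 2. The upper bound.** Let $x_{n+1}\sim\mu$ be independent of the sample. Exchanging $x_{t+1}$ and $x_{n+1}$ preserves the joint law, as well as $\varrho$, $g$ and the history which defines $h^{(t)}$. By Jensen's inequality and the permutation property,
$$\mathbb E\|\hat f-f^*\|_{L^p(\mu)}^p\le\frac1n\mathbb E\Big[(6\varrho)^p\sum_{t=1}^n\big|h^{(t)}(t+1)-g(x_{t+1}/\varrho)\big|^p\Big]\le\frac{CA_n\,\mathbb E\varrho^p}n .$$
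For $s=0$ we have $\varrho=1$. For $s=1$ we have $\mathbb P(\varrho>u)\le3(n+1)e^{-u^2}$ for $u\ge1$. In both cases $\mathbb E\varrho^p\le CR_n^p$.

**Step 3. The lower bound.** On the real line, take $\mu=(1-\frac1n)\delta_0+\frac1n\delta_{R_n/2}\in\mathcal P_s$ and $f^*=\pm\sigma$. With probability at least $1/4$, all sample points equal $0$, and the labels do not depend on the sign. For one of the two signs, the expected loss is therefore at least $(R_n/2)^p/(4n)$. $\square$

## Appendix D: Proof of the lower bound

We use the notation of Section 3. For $s=0$, all points lie in the unit ball. For $s=1$ and large $n$, we have $\mathbb Ee^{\|x\|^2}\le e+kq\sqrt n\le3$. Thus $\mu\in\mathcal P_s$.

Consider the linear functionals
$$\Phi(f)=\frac1{\sqrt k}\sum_{i=1}^k\big(f(e_i)+f(-e_i)-2f(0)\big),$$
$$\Psi(f)=\frac1\rho\sum_{j=1}^k\big(f(t_j)-f(0)\big)-\frac{\sqrt k}2\big(f(e_1)-f(-e_1)\big).$$
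Both vanish on constants, and $\Phi(f^*)=1$.

**Lemma D.1.** *Every $f\in\mathcal B$ satisfies $|\Phi(f)|\le[f]_{\mathcal B}$. If $[f]_{\mathcal B}\le1$, then*
$$\Psi(f)\ge\tfrac12-5k^{3/2}\sqrt{1-\Phi(f)}.\tag{12}$$

*Proof.* Let $\psi(x)=\sigma(w\cdot x+b)-\sigma(b)$, where $w=(w_0,w')$, $w'=(w_1,\dots,w_k)$ and $\|w\|\le1$. Then
$$\Phi(\psi)=\frac1{\sqrt k}\sum_{i=1}^k\big(|w_i|-|b|\big)_+\in\big[0,\|w'\|\big].\tag{13}$$
This proves the first claim.

The right hand side of (12) is convex in $f$, so it suffices to prove (12) for atoms $f=\pm\psi$. Let $\delta=1-\Phi(f)$. If $\delta\ge1$, the claim follows from the Lipschitz estimate $|\Psi(f)|\le\sqrt2k+\sqrt k\le3k$.

If $\delta<1$, then $f=\psi$ and at least one term in (13) is positive. Hence
$$\|w'\|\ge1-\delta,\qquad|w_0|\le\sqrt{2\delta},\qquad|b|\le\sqrt k\,\delta .$$
For $\psi_0(x)=\sigma((0,w')\cdot x)$, the identity $\sum_jz_j=\sqrt k\,e_1$ gives
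$$\Psi(\psi_0)=\sum_j\sigma(w\cdot z_j)-\frac{\sqrt k}2w_1=\frac12\sum_j|w\cdot z_j|\ge\frac12\|w'\| .$$
Since $|\sigma(u+b)-\sigma(b)-\sigma(u)|\le|b|$ for all $u$, and $\rho\ge\frac12$, we also have $|\Psi(\psi)-\Psi(\psi_0)|\le k|w_0|+3k|b|$. Therefore
$$\Psi(\psi)\ge\tfrac12-\tfrac\delta2-k\sqrt{2\delta}-3k^{3/2}\delta\ge\tfrac12-5k^{3/2}\sqrt\delta .\qquad\square$$

*Proof of Theorem 3.1.* **Step 1. The event.** Let $n_a$ be the number of sample points equal to $a$. Write $\mathcal E=\{\pm e_1,\dots,\pm e_k\}$ and $\bar n=n/(4k)$. For large $n$, the following statements hold together with probability at least $0.9$.

1. Between $1$ and $200$ of the points $t_j$ are missing from the sample.
2. $\sum_jn_{t_j}\le k^2$.
3. All points of $\mathcal E\cup\{0\}$ occur, and $\sum_{a\in\mathcal E}(n_a-\bar n)^2/n_a\le k^2$.

Indeed, the number of missing points has mean $k(1-q)^n\to100$. Its variance is at most its mean, because $(1-2q)^n\le(1-q)^{2n}$. Chebyshev's inequality gives the first statement with probability at least $0.98$.

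The sum in the second statement has mean at most $k\log k$, so that statement holds with probability tending to one.

For the third, Markov's inequality gives $\sum_{a\in\mathcal E}(n_a-\bar n)^2\le k^2\bar n/2$ with probability at least $1-4/k$. Since $\bar n\ge2k^2$, this implies $n_a\ge\bar n/2$ for all $a\in\mathcal E$, and hence the stated bound. The origin occurs with probability tending to one.

This event does not depend on $m$ or $\lambda$. We work on it from now on, and fix a missing point $t_{j_*}$.

**Step 2. Reduction to accurate fits.** Let $f=f_\theta$ be an $(m,\lambda)$-minimizer with $m\ge2$. The network $\frac12|z_{j_*}\cdot x|$ has two neurons, fits the sample exactly and has regularizer $1$. Hence $[f]_{\mathcal B}\le R_{WD}(\theta)\le1$.

Let $E=\max_{a\in\mathcal E\cup\{0\}}|f(a)-f^*(a)|$. If $E>k^{-4}$, then
$$\|f-f^*\|_{L^p(\mu)}^p\ge\tfrac14k^{-4p-1}\ge\tfrac14n^{-1/2},$$
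which implies (2). We may therefore assume that $E\le k^{-4}$.

**Step 3. The rare points in the sample.** Compare $f$ with
$$\tilde f(x)=f(0)+\tfrac12\Phi(f)\,|z_{j_*}\cdot x| .$$
This is a network with two neurons and regularizer $|\Phi(f)|\le R_{WD}(\theta)$. Its empirical squared error is therefore at least that of $f$.

The function $\tilde f$ equals $f(0)$ at the origin and at every sampled $t_j$. On $\mathcal E$, its residual is the unweighted mean $\bar d$ of the residuals $d_a=f(a)-f^*(a)$. Hence
$$\begin{aligned}\sum_jn_{t_j}\big(f(t_j)^2-f(0)^2\big)&\le\sum_{a\in\mathcal E}n_a(\bar d^2-d_a^2)\\&=-\sum_{a\in\mathcal E}n_a(d_a-\bar d)^2-2\bar d\sum_{a\in\mathcal E}(n_a-\bar n)(d_a-\bar d)\\&\le\bar d^2\sum_{a\in\mathcal E}\frac{(n_a-\bar n)^2}{n_a}.\end{aligned}$$
By Step 1, $\sum_jn_{t_j}f(t_j)^2\le2k^2E^2$. Thus $|f(t_j)|\le2k^{-3}$ at every sampled rare point.

**Step 4. The missing points.** We have $1-\Phi(f)\le4\sqrt kE\le4k^{-7/2}$. Lemma D.1 gives
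$$\Psi(f)\ge\tfrac12-10k^{-1/4}.$$
By Steps 2 and 3, the origin, the points $\pm e_1$ and the sampled rare points contribute $O(k^{-2})$ to $\Psi(f)$. For large $n$, the values of $f$ at the missing points therefore add up to at least $\rho/4$. One of them is at least $\rho/800$, and its label is zero. Consequently,
$$\|f-f^*\|_{L^p(\mu)}^p\ge q\Big(\frac\rho{800}\Big)^p\ge c\,R_n^p\,\frac{\log n}n .$$

A minimum norm interpolant has $[f]_{\mathcal B}\le1$ and $E=0$, and it vanishes at all sampled rare points. Step 4 applies to it directly. $\square$
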